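# Settling time of distributed generalized Nash equilibrium tracking on linearized physical networks

Claude

*Autonomous unpublished manuscript*

### An Exponential Gap between Radial and Meshed Grids

## Abstract

Online algorithms that track the generalized Nash equilibrium (GNE) of a networked market trade accuracy against speed. We ask whether this trade-off belongs to the algorithms or to the problem. We study a voltage-constrained sharing market with scalar trades, quadratic costs and a linear network model, and count the rounds needed to come within $\varepsilon$ of the exact GNE after a load change. The data and the inverse feasibility margin are bounded by $M$, and local computation is free.

On every radial network of depth $D$, $D\operatorname{polylog}(M/\varepsilon)$ rounds of one-bit messages suffice, however degenerate the constraints are. On meshed networks the trade-off is unavoidable. In normalized units, some networks of depth two require about $1/\varepsilon$ rounds from every algorithm with short messages, whatever use it makes of noisy measurements. For polynomially small noise, a feedback algorithm attains this bound on every network, up to logarithmic factors. It needs only small probes, local voltages and the clearing price.

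**Keywords:** Generalized Nash equilibrium, Distributed optimization, Feedback-based optimization, Radial network, Lower bound, Sharing market

## 1 Introduction

### 1.1 Background

In a resource sharing market on a power grid, voltage limits couple the prosumers, and the GNE moves whenever the loads move. Su, Liu, Wang, Mei and Lu [1] track this equilibrium by a primal-dual method in which measured states replace computed ones. They regularize the multipliers with a coefficient $\phi$. This biases the fixed point, and their guaranteed time constant grows like $\phi^{-2}$ as $\phi\to0$.

The purpose of measurement feedback is a fast response, so it matters whether accuracy must be paid for in time. The usual lower bounds of convex optimization do not settle this. A physical network solves a global linear system in every round, and buses may also use it to signal to each other.

In this paper, we show that the answer depends on the topology. On radial feeders, the application considered in [1], accuracy and network size cost only polylogarithmic factors. On meshed networks, the worst-case settling time is inversely proportional to the error, up to logarithms.

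### 1.2 Related works

#### 1.2.1 Distributed optimization on radial networks

Reference [2] applied the alternating direction method of multipliers to radial feeders and studied experimentally how the iteration count depends on size and diameter. In reference [3], each step of an interior-point method is computed by one sweep over a tree. With the standard bound of order $\sqrt n\log(1/\varepsilon)$ steps, this approach needs about $D\sqrt n$ rounds on $n$ buses. Reference [4] used dynamic programming with messages of size polynomial in $1/\varepsilon$. References [5, 6] repeatedly exchange approximate models of subnetworks, and prove convergence locally or under additional conditions. Reference [7] minimized sums of low-dimensional convex functions with a nearly linear number of bits on a shared blackboard.

Several of these works treat richer power flow models than ours. We are not aware of an earlier short-message algorithm for the present problem whose running time is linear in the depth and polylogarithmic in size, conditioning and accuracy together.

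#### 1.2.2 Online algorithms via measurement feedback

Reference [8] obtained linear convergence of feedback primal-dual methods by regularization. References [9, 10] track the unregularized GNE, assuming respectively linearly independent active constraints and equality constraints of full row rank. Reference [11] showed that a class of purely local controllers can fail to regulate voltages.

The lower bounds in [12, 13] concern black-box first-order methods, and those in [14] concern message passing alone. None of them covers an arbitrary algorithm that both communicates and experiments on the physical network.

### 1.3 Contributions

There are two main contributions.

1. **Radial networks.** We compute the GNE in $O(D\log^8(M/\varepsilon))$ rounds of one-bit messages. Among algorithms that use messages alone, this is optimal up to the logarithmic factor. The main step is a short summary of a convex function of two variables, here the flow and the voltage on a line. Its errors accumulate only in proportion to the current duality gap. One primal and one dual sweep therefore divide the gap by four, up to a negligible term, regardless of conditioning. The construction builds on one-dimensional approximation sets [15], iterative refinement [16] and heavy paths [17].

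2. **Meshed networks.** We determine the worst-case settling time up to logarithmic factors. The lower bound allows randomization, probing and signalling through the grid. It combines Nesterov's chain [12], a bottleneck graph in the style of [14], and a bound on the information carried by noisy physics. The matching algorithm is the fast dual gradient method [18], with nodal prices computed by the network itself. Using reciprocity for this purpose is the adjoint-network idea of [19].

### 1.4 Organization

Section 2 defines the market and the settling time. Section 3 presents the two algorithms. Section 4 analyzes them and proves the lower bound. Section 5 illustrates why two variables per line are special, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. For a closed convex set $S$, $[\cdot]_S$ is the projection and $N_S$ is the normal cone. The convex conjugate of $f$ is $f^*$. Constants in $O(\cdot)$ are absolute. Throughout, $0<\varepsilon\le1/2$.

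## 2 Generalized Nash game with network constraints

### 2.1 Resource sharing market

The network is a connected graph on buses $0,1,\dots,n$. Bus $0$ is the point of common coupling. The *depth* $D$ is the largest hop distance from bus $0$, and the network is *radial* if it is a tree.

Let $Y$ be the Laplacian with conductances $1/r_{ij}$, with the row and column of bus $0$ removed, and let $R=Y^{-1}$. Net injections $q$ produce voltage deviations $z=Rq$, with $z_0=0$, and line flows $(z_i-z_j)/r_{ij}$. On a tree this is the LinDistFlow model of [1], with fixed reactive loads absorbed into the limits. On a meshed graph it is the linear resistive model.

Bus $i\ge1$ has a load $\ell_i$ and a trade $x_i$. The clearing price is $p(x)=p^0-a\sum_i x_i$ with $a>0$. Prosumer $i$ solves

$$\min_{x_i\in\mathcal X_i}\ c_ix_i^2+d_ix_i-p(x)x_i\qquad\text{s.t.}\quad R(x-\ell)\in\mathcal Z,$$

where $\mathcal X=\prod_i\mathcal X_i$ and $\mathcal Z=\prod_i\mathcal Z_i$ are products of closed intervals. A bus without a prosumer has $\mathcal X_i=\{0\}$.

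As in [1], *the GNE* $x^*$ is the equilibrium with a common multiplier. By [1, Proposition 1], it is the unique minimizer of

$$F(x)=\sum_i\Big[\big(c_i+\tfrac a2\big)x_i^2+(d_i-p^0)x_i\Big]+\frac a2\Big(\sum_i x_i\Big)^2$$

under the same constraints. It is characterized by the existence of a signed multiplier $\lambda^*$ with

$$0\in\nabla F(x^*)+R\lambda^*+N_{\mathcal X}(x^*),\qquad \lambda^*\in N_{\mathcal Z}\big(R(x^*-\ell)\big).\tag{1}$$

**Assumption A1:** For a known $M\ge2$:

1. We have $n\le M$ and $r_{ij},c_i\in[1/M,M]$. All other data are at most $M$ in absolute value.
2. Some $\tilde x\in\mathcal X$ satisfies every voltage limit with margin $1/M$.

No rank condition is imposed, and the multiplier need not be unique. For meshed networks we also fix the units.

**Assumption A2:** We have $\|R\|\le1$ and $2c_i+a\ge1$, and (1) has a multiplier with $\|\lambda^*\|\le1$.

### 2.2 Distributed algorithms and settling time

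Each bus knows the topology, $M$, $a$, $p^0$, its own cost and limits, and its incident resistances. At time $0$ the loads change and then stay fixed, and each bus learns its own load. Every subsequent round has two phases.

1. Each bus sends messages to its neighbors. Each bus $i\ge1$ also chooses a trade $x_i\in\mathcal X_i$ and a probing injection $u_i\in[-M,M]$.
2. The network responds to $q=x+u-\ell$. Each bus receives its messages and reads its voltage and incident flows, with independent $N(0,\sigma^2)$ errors, where $0<\sigma\le1$. All buses learn $p(x)$, rounded to a multiple of $\sigma$.

In a *distributed algorithm*, each choice is an arbitrary, possibly randomized, measurable function of the history of the bus. Local computation is not counted, and voltage limits need not hold during the transient.

**Definition 1** *An algorithm settles in $T$ rounds at accuracy $\varepsilon$ if its trades in round $T$ satisfy $\|x-x^*\|\le\varepsilon$ with probability at least $2/3$.*

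## 3 Distributed GNE tracking algorithms

### 3.1 Sweep algorithm on radial networks

Consider a rooted tree with $N\ge2$ nodes, each with at most two children. The edge from node $i$ to its parent carries a variable $s_i\in\mathbb R^2$. Let $s_{[i]}$ stack the variables on the edges incident to $i$. A *tree program* is a problem

$$\min_s\ \Phi(s)=\sum_i f_i(s_{[i]}).$$

It is *$K$-regular* if $N\le K$, each $f_i$ is $1/K$-strongly convex with $K$-Lipschitz gradient, and $|f_i(0)|,\|\nabla f_i(0)\|\le K$.

**The market as a tree program.** A bus with more than two children simulates a balanced binary tree of fictitious buses, joined by zero resistances. These buses have $\mathcal X_i=\{0\}$, $\mathcal Z_i=\mathbb R$, $c_i=1$ and $d_i=\ell_i=0$. The GNE is unchanged. The new tree has $N\le2n+1$ nodes and depth $O(D\log N)$.

Put $s_i=(P_i,\zeta_i)$, where $P_i$ is the flow to the parent and $\zeta_i$ is a copy of the parent's voltage. Define

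$$x_i(s)=P_i+\ell_i-\sum_{j\text{ child of }i}P_j,\qquad z_i(s)=\zeta_i+r_iP_i,\qquad z_0(s)=0,$$

where $r_i$ is the resistance above $i$. The residual $e_i(s)$ lists $\zeta_j-z_i(s)$ for the children $j$ of $i$. For $i\neq0$ it also lists $\operatorname{dist}(x_i(s),\mathcal X_i)$ and $\operatorname{dist}(z_i(s),\mathcal Z_i)$. Set

$$f_i=C_i+\frac{\|e_i\|^2}{2\phi}+\frac\phi2\|s_{[i]}\|^2,\tag{2}$$

where

$$C_i=\big(c_i+\tfrac a2\big)x_i(s)^2+(d_i-p^0)x_i(s)\quad(i\ne0),\qquad C_0=\frac a2\Big(\sum_{j\text{ child of }0}P_j+\sum_i\ell_i\Big)^2 .$$

Then $\sum_iC_i=F(x(s))$. The running time will depend only on $\log(1/\phi)$, so the bias due to $\phi$ can be made negligible.

**Local duality gaps.** Give each edge a dual variable $y_i\in\mathbb R^2$. Let $J_i$ keep the component on the edge above $i$ and negate those on the edges below. Define

$$G_i(s,y)=f_i(s_{[i]})+f_i^*(J_iy_{[i]})-\langle J_iy_{[i]},s_{[i]}\rangle .$$

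Each $G_i$ is nonnegative, and is convex in each argument separately. The inner products cancel in the sum, so

$$G(s,y):=\sum_iG_i(s,y)=\Phi(s)+\Psi(y),\qquad \Psi(y):=\sum_if_i^*(J_iy_{[i]}).\tag{3}$$

**Paths.** Join each non-leaf node to a child with the largest subtree. This partitions the nodes into paths, and the top node of a path is its *head*. Leaving a path downwards at least halves the subtree. Hence the paths form a tree of height at most $h=\lceil\log_2N\rceil$. Put

$$\eta=\frac1{40h},\qquad\theta=e^{-\eta},\qquad\Omega=[-\rho,\rho]^2 .$$

The integer $\rho$ and two further parameters $\delta$ and $L$ are fixed in Proposition 1.

**Summaries.** Let $V:\Omega\to[\delta,L]$ be convex and $L$-Lipschitz. Its *summary* is the following list of points and values.

1. Take the concentric squares $\theta^j\Omega$, $j=0,1,\dots$, ending with the first one of diameter at most $\eta\delta/L$.
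2. Divide every side of every square into $\lceil2\rho L/(\eta\delta)\rceil$ equal parts. At the resulting grid points, round $V$ up to an integer power of $e^\eta$.
3. On each side, keep the two corners and both members of each adjacent pair whose rounded values differ.

Let $\widehat V$ be the lower convex envelope of the kept points with their rounded values. It is defined on all of $\Omega$.

**Sweeps.** A sweep approximately minimizes $\Gamma(w)=\sum_ig_i(w_{[i]})$ over $w_i\in\Omega$, for given convex functions $g_i\ge\delta$. For a path $\mathcal P$, let $w_{\mathcal P}$ be the variable above its head, and define

$$V_{\mathcal P}(w_{\mathcal P})=\min\Big\{\sum_{i\in\mathcal P}g_i(w_{[i]})+\sum_{\mathcal Q\text{ child of }\mathcal P}\widehat V_{\mathcal Q}(w_{\mathcal Q})\Big\}.\tag{4}$$

The minimum is over all other variables that appear, each in $\Omega$. For the root path, (4) is a number $V_{\rm root}$.

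---

**Algorithm 1** Sweep algorithm

**Initialization:** $s=y=0$.

**S1:** Set $g_i(w)=G_i(s+w,y)+\delta$.

**S2:** Process the paths from the bottom up. Each head collects the functions $g_i$ of its path and the summaries of its child paths. Unless it is the root, it sends the summary of (4) to its parent.

**S3:** Process the paths from the top down. Each head solves (4) at the value $w_{\mathcal P}$ it has received. It rounds the minimizer to multiples of the largest power of two not exceeding $\delta/(3NL)$, and distributes the entries. Call the result $w^s$.

**S4:** Repeat S2 and S3 with $g_i(w)=G_i(s,y+w)+\delta$, obtaining $w^y$.

**S5:** Set $(s,y)\leftarrow(s+w^s,y+w^y)$ and go to S1. After the last iteration, prosumer $i$ trades $[x_i(s)]_{\mathcal X_i}$.

---

### 3.2 Feedback algorithm on general networks

Let $x(\lambda)$ minimize $F(x)+\lambda^TRx$ over $\mathcal X$. To evaluate it, prosumer $i$ needs the nodal price $(R^T\lambda)_i$. Since $R$ is symmetric, this is the voltage change at bus $i$ when $\lambda$ is injected.

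Fix a small number $\sigma_0\ge\sigma$ and put $\gamma=\sigma_0^{1/4}$. The routine **Respond**$(\lambda)$ has two steps.

1. With the trades held fixed, the buses use the probe $0$ in one round and $\gamma\lambda$ in the next. Bus $i$ divides the difference of its voltage readings by $\gamma$ to obtain $\hat\pi_i$.
2. The buses bisect on a common trial price $\tau\in[-2M^3,2M^3]$. At each trial they trade $[(\tau-d_i-\hat\pi_i)/(2c_i+a)]_{\mathcal X_i}$. They keep the upper half of the interval if the announced price is at least $\tau$, and the lower half otherwise. They stop when the length is at most $\sigma_0$.

---

**Algorithm 2** Feedback algorithm

**Initialization:** $\lambda_0=\mu_0=0$ and $k=\lceil8/\varepsilon\rceil$. Perform S1–S3 for $j=1,\dots,k$.

**S1:** Run Respond$(\mu_{j-1})$. Let $\hat z$ be the voltage readings in its last round.

**S2:** Set $\lambda_j=\mu_{j-1}+\hat z-[\mu_{j-1}+\hat z]_{\mathcal Z}$.

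**S3:** Set $\mu_j=\lambda_j+\frac{j-1}{j+2}(\lambda_j-\lambda_{j-1})$.

**S4:** Run Respond$(\lambda_k)$ and keep the resulting trades.

---

All updates are componentwise. The algorithm sends no messages and uses neither the topology nor the resistances.

## 4 Convergence analysis

We analyze Algorithm 1, then Algorithm 2, and then prove the lower bound. The main result combines the three.

### 4.1 Settling time on radial networks

We first check that the tree program represents the market.

**Lemma 1** *Suppose A1 holds. Take $\phi=(\varepsilon/M)^C$ with $C$ a sufficiently large constant. After the data are rounded to $O(\log(M/\varepsilon))$ bits, (2) is $K$-regular with $K=(M/\varepsilon)^{O(1)}$. Every $s$ within $\varepsilon/8$ of its minimizer satisfies $\|x(s)-x^*\|\le\varepsilon$.*

*Proof.* Regularity follows from (2), since half the squared distance to an interval has a $1$-Lipschitz derivative.

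Consider first the exact data. Evaluating the Lagrangian at $\tilde x$ gives $\|\lambda^*\|_1\le M(F(\tilde x)-F(x^*))\le M^{O(1)}$. By (1), the multipliers of $\mathcal X$ are also at most $M^{O(1)}$.

The flows produced by $x(s)$ are exactly the $P_i$. Hence its true voltage at $i$ differs from $z_i(s)$ by a sum of residuals along the path to the root. The total constraint violation of $x(s)$ is thus at most $M^{O(1)}\|e(s)\|$. Since $\nabla^2F\succeq(2/M)I$, (1) gives, for some $B=M^{O(1)}$,

$$F(x(s))\ge F(x^*)+\frac{\|x(s)-x^*\|^2}{M}-B\|e(s)\| .$$

Adding $\|e(s)\|^2/(2\phi)$ yields

$$\Phi(s)\ge F(x^*)+\frac{\|x(s)-x^*\|^2}{M}-\frac{\phi B^2}2 .$$

The flows and voltages of $x^*$ have zero residual, so $\min\Phi\le F(x^*)+\phi M^{O(1)}$. For large $C$, the minimizer therefore has $\|x(s)-x^*\|\le\varepsilon/4$.

The minimizer has norm $(M/\phi)^{O(1)}$, and $\nabla\Phi$ there is $(M/\phi)^{O(1)}$-Lipschitz in the data. By strong convexity, rounding to $O(\log(M/\varepsilon))$ bits moves it by at most $\varepsilon/8$. The map $x(\cdot)$ is $3$-Lipschitz, which completes the proof. □

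The next lemma is the main step. It compares the summary with $V$ after a slight contraction towards the origin.

**Lemma 2** *The summary has $O\big(\eta^{-2}\log^2\frac{2\rho L}{\eta\delta}\big)$ points. It satisfies $V\le\widehat V\le e^\eta\max V$ and*

$$\widehat V(\theta w)\le e^{2\eta}\big[\theta V(w)+(1-\theta)V(0)\big]\qquad\forall w\in\Omega.\tag{5}$$

*Proof.* There are $O(\eta^{-1}\log\frac{2\rho L}{\eta\delta})$ squares. Along a side, convexity makes the rounded values first nonincreasing and then nondecreasing. They therefore change $O(1+\eta^{-1}\log(L/\delta))$ times, which gives the count. The two-sided bound follows from convexity and the rounding rule.

We claim that $\widehat V\le e^{2\eta}V$ on every side and inside the smallest square. Any grid point within distance $\eta\delta/L$ of a point $v$ has rounded value at most

$$e^\eta\big(V(v)+\eta\delta\big)\le e^{2\eta}V(v).$$

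Let $v$ lie between two consecutive kept points of a side. Either these are adjacent grid points, or they share their rounded value with the grid point nearest to $v$. In both cases their values are at most $e^{2\eta}V(v)$. Inside the smallest square, the same bound holds for its four corners. This proves the claim.

If $\theta w$ lies in the smallest square, (5) follows from the claim and convexity. Otherwise, there are consecutive squares with

$$\rho\theta^{j+1}\le\theta\|w\|_\infty\le\rho\theta^j .$$

The ray through $w$ meets their boundaries at $t_1w$ and $t_2w$, where $t_1\le\theta\le t_2$. The left inequality gives $t_2\le1$. For $t\in\{t_1,t_2\}$, the claim and convexity give

$$\widehat V(tw)\le e^{2\eta}\big[tV(w)+(1-t)V(0)\big].$$

The left side is convex in $t$ and the right side is affine. Hence the inequality also holds at $t=\theta$. □

Every path uses the same contraction factor. The contracted variables therefore remain consistent across the whole tree.

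**Lemma 3** *Suppose that, with all variables in $\Omega$, each $g_i$ is convex and $L$-Lipschitz with $\delta\le g_i\le L/(2N)$. Then the output $\tilde w$ of S2–S3 satisfies*

$$\Gamma(\tilde w)\le\min_{w_i\in\Omega}\Gamma(w)+\tfrac18\Gamma(0)+N\delta .$$

*Proof.* Each $V_{\mathcal P}$ is convex and at least $\delta$. It is $L$-Lipschitz, because only the term of the head depends on $w_{\mathcal P}$. Induction with $\widehat V\le e^\eta\max V$ gives $V_{\mathcal P}\le e^{\eta h}L/2\le L$. Thus Lemma 2 applies to every non-root path.

Let $\Gamma_{\mathcal P}$ be the sum of the $g_i$ over the subtree of the head of $\mathcal P$. We claim that, whenever $\mathcal P$ has height at most $j$ in the tree of paths,

$$V_{\mathcal P}(\theta^jw_{\mathcal P})\le e^{2\eta j}\big[\theta^j\Gamma_{\mathcal P}(w)+(1-\theta^j)\Gamma_{\mathcal P}(0)\big]\tag{6}$$

for every $w$ with entries in $\Omega$. Use $\theta^jw$ as a test point in (4). The terms $g_i$ are bounded by convexity, which settles $j=0$. For a child $\mathcal Q$, apply (5) and then the induction hypothesis at $w$ and at $0$:

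$$\begin{aligned}\widehat V_{\mathcal Q}(\theta^jw_{\mathcal Q})&\le e^{2\eta}\big[\theta V_{\mathcal Q}(\theta^{j-1}w_{\mathcal Q})+(1-\theta)V_{\mathcal Q}(0)\big]\\&\le e^{2\eta j}\big[\theta^j\Gamma_{\mathcal Q}(w)+(1-\theta^j)\Gamma_{\mathcal Q}(0)\big].\end{aligned}$$

Summing proves (6).

Apply (6) at the root, with $j=h$ and $w$ a minimizer. Since $0\le\min\Gamma\le\Gamma(0)$ and $1-\theta^h\le1/40$,

$$V_{\rm root}\le e^{1/20}\big[\min\Gamma+\tfrac1{40}\Gamma(0)\big]\le\min\Gamma+\tfrac18\Gamma(0).$$

In S3, first use $V_{\mathcal Q}\le\widehat V_{\mathcal Q}$ at the exact minimizer, and then round. There are at most $2N$ terms, each $L$-Lipschitz in at most six coordinates. Hence

$$\sum_{i\in\mathcal P}g_i(\tilde w_{[i]})+\sum_{\mathcal Q\text{ child of }\mathcal P}V_{\mathcal Q}(\tilde w_{\mathcal Q})\le V_{\mathcal P}(\tilde w_{\mathcal P})+\delta .$$

The sum over all paths telescopes to $\Gamma(\tilde w)\le V_{\rm root}+N\delta$. □

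**Proposition 1** *Consider a $K$-regular tree program of depth $D'$, and let $\Lambda=\log(K/\varepsilon)$. Suppose each $f_i$ is known to node $i$ and has an $O(\Lambda)$-bit description. Then Algorithm 1 finds $s$ within $\varepsilon$ of the minimizer in $O(D'h^3\Lambda^4)$ rounds of one-bit messages.*

*Proof.* Let $s^*$ minimize $\Phi$, and put $y_i^*=\nabla_{s_i}f_i(s^*_{[i]})$. Stationarity gives $J_iy^*_{[i]}=\nabla f_i(s^*_{[i]})$ at every node, so $G(s^*,y^*)=0$. By (3), $y^*$ minimizes $\Psi$. Both $\Phi$ and $\Psi$ are $1/K$-strongly convex, and therefore

$$G(s,y)=[\Phi(s)-\min\Phi]+[\Psi(y)-\min\Psi]\ge\frac{\|s-s^*\|^2+\|y-y^*\|^2}{2K}.\tag{7}$$

Each $f_i^*$ has a $K$-Lipschitz gradient, with $\|\nabla f_i^*(0)\|\le K^2$ and $|f_i^*(0)|\le2K^3$. In particular, $G(0,0)\le3K^4$.

Set $\delta=\varepsilon^2/(16KN)$ and $\rho=\lceil3K^3\rceil$. As long as $G(s,y)\le3K^4$, (7) shows that $s^*-s$ and $y^*-y$ have entries in $\Omega$, and that $\|s\|,\|y\|\le2\rho$. The hypotheses of Lemma 3 then hold with some $L=K^{O(1)}$. In the primal sweep, $\Gamma(w)=\Phi(s+w)+\Psi(y)+N\delta$, so

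$$\Phi(s+w^s)-\min\Phi\le\tfrac18G(s,y)+2N\delta .$$

The dual sweep gives the same bound for $\Psi$. Adding the two,

$$G(s+w^s,y+w^y)\le\tfrac14G(s,y)+4N\delta.\tag{8}$$

This preserves $G\le3K^4$. After $O(\Lambda)$ iterations, $G\le8N\delta$, and (7) gives $\|s-s^*\|\le\varepsilon$.

It remains to count rounds. The iterates are bounded and lie on a fixed grid, so each $g_i$ has an $O(\Lambda)$-bit description. A summary has $O(h^2\Lambda^2)$ points, each given by $O(\Lambda)$ bits of indices. Each node has at most one child outside its path. By pipelining, a head collects its inputs in $O(D'h^2\Lambda^3)$ rounds, and S3 is no slower. Paths on the same level are disjoint and work in parallel. There are $O(h)$ levels and $O(\Lambda)$ iterations. □

**Theorem 1** *Suppose A1 holds and the network is radial. Algorithm 1 settles at accuracy $\varepsilon$ in $O(D\log^8(M/\varepsilon))$ rounds. It is deterministic and uses only one-bit messages.*

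*Proof.* The rounded loads are first summed towards the root, which needs their total for $C_0$. This takes $O(D\log(M/\varepsilon))$ rounds. Apply Lemma 1 and Proposition 1, with accuracy $\varepsilon/8$, $D'=O(D\log M)$ and $h=O(\log M)$. The final projection does not increase the distance to $x^*$. □

**Remark 1** *With messages alone, linear dependence on $D$ is necessary for small $\varepsilon$. Put the only prosumer at the first bus of a longest path, with its upper voltage limit binding. Its equilibrium trade is a constant plus the load at the last bus, which is $D-1$ hops away.*

**Remark 2** *If the loads vary continually and A1 always holds, run Algorithm 1 in epochs of length $T=O(D\log^8(M/\varepsilon))$ on the loads recorded at the start of each epoch. Then, for all $t\ge2T$,*

$$\|x_t-x_t^*\|\le\varepsilon+\max_{0\le j\le2T}\|x_t^*-x^*_{t-j}\| .$$

### 4.2 Settling time under measurement feedback

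We use the following result [20, Proposition 2]. Let $\chi$ be convex with $1$-Lipschitz gradient, let $\psi$ be closed, proper and convex, and let $\lambda^*$ minimize $\Theta=\chi+\psi$. Starting from $\lambda_0=\mu_0=0$, let

$$\lambda_j=\operatorname{prox}_\psi\big(\mu_{j-1}-\nabla\chi(\mu_{j-1})-\epsilon_j\big),$$

with $\mu_j$ as in Algorithm 2. Then, for arbitrary errors $\epsilon_j$,

$$\Theta(\lambda_k)-\Theta(\lambda^*)\le\frac2{(k+1)^2}\Big(\|\lambda^*\|+2\sum_{j\le k}j\|\epsilon_j\|\Big)^2.\tag{9}$$

**Theorem 2** *Suppose A1 and A2 hold and $\sigma\le\sigma_0=(\varepsilon/M)^C$, with $C$ a sufficiently large constant. On every network, Algorithm 2 settles at accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log(M/\varepsilon))$ rounds, with its probes clipped to $[-\varepsilon,\varepsilon]$.*

*Proof.* Take

$$\chi(\lambda)=-\min_{x\in\mathcal X}\big[F(x)+\lambda^TR(x-\ell)\big],\qquad\psi(\lambda)=\max_{z\in\mathcal Z}\lambda^Tz .$$

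By A2, $F$ is $1$-strongly convex, and $\nabla\chi(\lambda)=-R(x(\lambda)-\ell)$ is $1$-Lipschitz. Also $\operatorname{prox}_\psi(v)=v-[v]_{\mathcal Z}$. Thus S2 is the step above, with $\epsilon_j=R(x(\mu_{j-1})-\ell)-\hat z$.

By (1), $\lambda^*$ minimizes $\Theta$ with value $-F(x^*)$. Strong convexity and $\lambda^TR(x^*-\ell)\le\psi(\lambda)$ give

$$\tfrac12\|x(\lambda)-x^*\|^2\le\Theta(\lambda)-\Theta(\lambda^*).\tag{10}$$

By Chebyshev's inequality and a union bound, all voltage reading errors are at most $\sqrt{\sigma_0}$ with probability at least $2/3$. We work on this event. Then $\|\lambda_j-\mu_{j-1}\|\le M^{O(1)}$, so all $\lambda_j$ and $\mu_j$ have norm at most $k^2M^{O(1)}$. For large $C$, no probe is clipped.

In Respond$(\lambda)$ we have $\|\hat\pi-R\lambda\|\le2\sqrt n\,\gamma$. Write $x^\tau$ for the trial trades. The function $\tau-p(x^\tau)$ increases with slope at least one. At its zero $\tau^*$, which lies in the initial interval, $x^{\tau^*}$ minimizes $F(x)+\hat\pi^Tx$ over $\mathcal X$. A bisection decision can be wrong only if $|\tau-\tau^*|\le\sigma$. Hence the last trial price is within $2\sigma_0$ of $\tau^*$.

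The minimizer is $1$-Lipschitz in $\hat\pi$, so the resulting trades are within $4\sqrt n\,\gamma$ of $x(\lambda)$. It follows that $\|\epsilon_j\|\le5\sqrt n\,\gamma\le1/(2k^2)$ for large $C$. Now (9) and (10) give

$$\|x(\lambda_k)-x^*\|\le\frac4{k+1}\le\frac\varepsilon2 .$$

Step S4 adds at most $\varepsilon/2$. Each call of Respond takes $O(\log(M/\varepsilon))$ rounds. □

### 4.3 Lower bound on meshed networks

We construct a network in which physical signals decay quickly along a row of buses, while the equilibrium response does not decay.

Fix positive integers $k,m,H$. There are *grid buses* $(i,j)$ in rows $i\in\{\pm1,\dots,\pm m\}$ and columns $j\in\{1,\dots,2k\}$. Each is joined to its neighbors in the row and to the *hub* of its column, by lines of resistance $1/2$.

Each hub is joined to bus $0$ by a *supply path* of $H$ equal lines, with total resistance $1/(4m+2H)$. The supply paths, including the hubs and bus $0$, form the *backbone*. Apart from bus $0$, the buses of a supply path count as part of its column. The depth is $H+1$.

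**Lemma 4** *Let $M\ge(2km H)^{C_0}$ with $C_0$ a sufficiently large constant. There are markets on this network, indexed by $\omega\in\{\pm1\}^m$, with the following properties.*

1. *They satisfy A1 and A2, and differ only in the loads of the grid buses in column $1$.*
2. *If $\omega$ and $\omega'$ differ in at least $m/4$ entries, their GNEs restricted to the columns $j>k$ are more than $1/(132k)$ apart.*

*Proof.* We first bound $R$. Let $E_j$ be the part of $z^TYz$ on supply path $j$. By the Cauchy–Schwarz inequality, $z_v^2\le E_j/(4m+2H)$ on that path. At a grid bus, $z_v^2\le2(z_v-z_{\rm hub})^2+2z_{\rm hub}^2$, and the first term is the energy of its line to the hub. Summing gives $\|z\|^2\le z^TYz$, so $\|R\|\le1$.

Take $\mathcal Z=[-1,1]^n$, $c_v=1/4$, $a=1/2$ and $p^0=n$. The prosumers are the grid buses in even columns, with $\mathcal X_v=[-1,1]$. Put

$$\alpha=\frac1{264k\sqrt{2mk}},\qquad\omega_{-i}=-\omega_i .$$

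Let $z^0$ equal $1$ on grid buses in odd columns and $0$ elsewhere. Let $\Delta^\omega$ equal $(-1)^l\alpha\omega_i$ at $(i,2l)$ and $0$ elsewhere. Then $Y\Delta^\omega$ vanishes on the backbone, because opposite rows cancel. It also vanishes in the odd columns $j\ge3$, because the signs alternate.

Define $x^\omega=Y\Delta^\omega$ at prosumers and $x^\omega=0$ elsewhere, and set

$$\ell^\omega=x^\omega-Y(z^0+\Delta^\omega).$$

These loads depend on $\omega$ only at the grid buses of column $1$. At a prosumer, $x^\omega$ equals $6\Delta^\omega$, or $4\Delta^\omega$ in the last column. Its entries sum to zero, and it produces the feasible voltages $z^0+\Delta^\omega$.

Next we construct a multiplier. Let $\pi=0$ on the backbone and $\pi=-x^\omega$ at prosumers. In each row, define the odd entries by

$$\pi_{2k-1}=2\pi_{2k},\qquad\pi_{j-1}=3\pi_j-\pi_{j+1}\quad(j=2k-2,\dots,2).$$

Then $Y\pi$ vanishes at prosumers by this recursion, and on the backbone by antisymmetry. Since $|\pi_j|\le18k\alpha$ for odd $j$, the remaining entries of $Y\pi$ are at most $132k\alpha$ in absolute value. Set

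$$\lambda^0=132k\alpha\,z^0,\qquad\lambda^\omega=\lambda^0+Y\pi,\qquad d=p^0\mathbf 1-R\lambda^0 .$$

The vector $\lambda^\omega$ is nonnegative and is supported where the upper voltage limit is active. Its norm is at most $264k\alpha\sqrt{2mk}=1$. Moreover, $\nabla F(x^\omega)+R\lambda^\omega=x^\omega+\pi$ vanishes at prosumers. By (1), $x^\omega$ is the GNE, and A2 holds.

For strict feasibility, consider the voltages caused by a unit injection at every prosumer. They lie in $[0,\sqrt n]$. Kirchhoff's current law shows that they are at least $1/6$ at prosumers, and hence at least $1/18$ at the other grid buses. Lowering every prosumer's trade from $x^\omega$ by $1/(2\sqrt n)$ therefore gives a margin of at least $1/(36\sqrt n)$. All data, including the inverse resistances, are bounded by a polynomial in $kmH$. Thus A1 holds.

Finally, if $\omega$ and $\omega'$ differ in at least $m/4$ entries, then at least $m/2$ rows differ. Each such row has at least $k/2$ prosumers beyond column $k$, whose trades differ by at least $8\alpha$. The distance is at least $4\alpha\sqrt{mk}>1/(132k)$. □

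The next lemma bounds what any algorithm can transmit. Put $\Lambda_\sigma=\log_2(M/\sigma)$.

**Lemma 5** *Consider the markets of Lemma 4, and let $T\le M$ and $\beta\ge1$. Suppose either that $H=1$ and messages have at most $\beta$ bits, or that $H=T+1$ and messages are unrestricted.*

*There is an integer $b=O(\Lambda_\sigma)$, depending only on $M$ and $\sigma$, such that the following holds if $k=Tb$. Every algorithm has a modified execution within total variation distance $1/10$ of the true one, for each $\omega$. In it, for fixed noises and random choices, the round-$T$ trades in columns $j>k$ take at most*

$$\exp\big(O(Tk(H\Lambda_\sigma+\beta))\big)$$

*values as $\omega$ varies.*

*Proof.* In each row, Kirchhoff's current law reads

$$z=Qz+v,\qquad v_j=\frac{q_j+2z_{{\rm hub}(j)}}{2\deg_j},$$

where $Q_{j,j\pm1}=1/\deg_j$ and $\deg_j\in\{2,3\}$. The row sums of $Q$ are at most $2/3$.

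We modify the physics in two ways. The backbone voltages are rounded to multiples of $\xi$. The row voltages are replaced by $\sum_{l<b}Q^lv$, computed with the rounded hub voltages. All readings are generated from these modified voltages.

For given injections, the mean of each reading changes by at most $M^{O(1)}(\xi+(2/3)^b)$. By the chain rule for relative entropy, the divergence between the two executions is at most

$$M^{O(1)}\big(\xi+(2/3)^b\big)^2/\sigma^2 .$$

With $\xi=\sigma/M^{O(1)}$ and $b=O(\Lambda_\sigma)$, Pinsker's inequality gives total variation at most $1/10$.

Let $\Pi$ record the rounded backbone voltages and the announced prices in all $T$ rounds. If $H=1$, let it also record the messages received by bus $0$. There are $2kH$ backbone buses besides bus $0$, so $\Pi$ takes at most the stated number of values.

Fix the noises and random choices. Let $\mathcal C_t$ consist of the following buses in columns $j\le tb$: the grid buses, and the supply-path buses within $t-1$ hops of their hub. Bus $0$ is never included. We claim that $\Pi$ determines the history, before round $t$, of every bus outside $\mathcal C_t$.

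This holds for $t=1$ by Lemma 4. Assume it holds for some $t<T$, and take a bus outside $\mathcal C_{t+1}$.

- Its neighbors are outside $\mathcal C_t$, so their messages are determined. The only exception is bus $0$ when $H=1$, and its messages are recorded in $\Pi$.
- If it is a backbone bus other than a hub, its readings involve only backbone voltages, which are recorded in $\Pi$.
- Otherwise it lies in a column $j>(t+1)b$. Its readings involve only backbone voltages and injections at grid buses in columns at least $j-b>tb$. These are determined.

The announced price is recorded as well, so the claim follows. Taking $t=T$ completes the proof. □

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $\beta\ge1$ and $M\ge(\beta/\varepsilon)^C$, and let $T$ be an integer with*

$$1\le T\le\frac1{C\varepsilon\Lambda_\sigma}.$$

*In each case below, there are a network and a family of markets on it, satisfying A1 and A2 and differing only in their loads, such that no algorithm settles on all of them in $T$ rounds at accuracy $\varepsilon$.*

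1. *Messages have at most $\beta$ bits, and the network has depth $2$.*
2. *Messages are unrestricted, and the network has depth $T+2$.*

*This holds even if every bus knows all data other than the loads.*

*Proof.* Take $H=1$ in the first case and $H=T+1$ in the second, and put $k=Tb$. For large $C$, we have $2\varepsilon\le1/(132k)$. Choose $m=O(Tk(H\Lambda_\sigma+\beta))$ so that the count in Lemma 5 is at most $e^{m/8}/10$. Since $T,k,\Lambda_\sigma\le1/\varepsilon$, the conditions on $M$ in Lemmas 4 and 5 hold for large $C$.

Draw $\omega$ uniformly, and fix the noises and random choices in the modified execution. Suppose one value of the distant trades is within $\varepsilon$ of the GNEs of both $\omega$ and $\omega'$. By Lemma 4, these differ in fewer than $m/4$ entries. By Hoeffding's inequality, that value is accurate for at most a fraction $e^{-m/8}$ of all $\omega$.

The modified execution therefore succeeds with probability at most $1/10$, and the true one with probability at most $1/5$. Some $\omega$ has success probability below $2/3$. The proof has used only that the initial knowledge outside $\mathcal C_1$ does not depend on $\omega$. □

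### 4.4 Main result

**Theorem 4** *There is an absolute constant $C$ with the following property. Consider markets satisfying A1 and A2, with messages of at most $\beta\ge1$ bits. Let $M\ge(\beta/\varepsilon)^C$ and $\sigma=(\varepsilon/M)^C$.*

1. *On every radial network of depth $D$, settling at accuracy $\varepsilon$ is possible in $O(D\log^8M)$ rounds.*
2. *Over all networks, and already over networks of depth two, the optimal worst-case settling time $T^*$ satisfies*

$$\frac{c_1}{\varepsilon\log M}\le T^*\le\frac{c_2\log M}{\varepsilon},$$

*where $c_1,c_2>0$ are absolute constants.*

*Proof.* Both $\log(M/\varepsilon)$ and $\Lambda_\sigma$ are $O(\log M)$. Apply Theorems 1–3. □

**Remark 3** *Take $\beta$ and $M$ polynomial in $1/\varepsilon$, and $D$ polylogarithmic. Radial networks then settle in $\operatorname{polylog}(1/\varepsilon)$ rounds, whereas meshed networks can require $\varepsilon^{-1+o(1)}$. In the meshed worst case, communication and exact knowledge of the network together improve on Algorithm 2 by at most a factor $O(\log^2M)$.*

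## 5 Illustrative example

The following example shows where Algorithm 1 needs two variables per line. On the cube $[-1,1]^{1+\nu}$, consider

$$V(t,u)=\delta+\max\{\|u\|-t,0\},\qquad u\in\mathbb R^\nu .$$

This is the gap function of a subnetwork that can deliver any $u$ with $\|u\|\le t$ at no extra cost, where $t$ is its voltage headroom.

For $\nu=1$, as with active power alone, six points describe $V$ exactly. They are the four corners, the origin and $(-1,0)$.

For $\nu=2$, as with joint active and reactive control, no short list exists. Suppose a list with values at least $V$ has an envelope satisfying (5). For each unit vector $e$, we have $V(1,e)=V(0)=\delta$, so $\widehat V(\theta,\theta e)\le2\delta$. Hence $(\theta,\theta e)$ is a convex combination of listed points over which $\|u\|-t$ averages at most $\delta$.

Both $t$ and $\langle u,e\rangle$ average to $\theta\ge1/2$. Some listed point with $u\ne0$ therefore satisfies

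$$\|u\|-\langle u,e\rangle\le2\delta\|u\| .$$

Its direction is within $O(\sqrt\delta)$ of $e$. Since $e$ is arbitrary, the list has at least a constant times $\delta^{-1/2}$ points. Thus Lemma 2 fails in three dimensions, although this does not rule out other algorithms.

## 6 Conclusion

We have studied how quickly a distributed algorithm can reach the exact GNE of a voltage-constrained sharing market. On radial networks, short summaries of two-variable value functions make the dependence on size, conditioning and accuracy polylogarithmic. On meshed networks, the worst-case settling time is $1/\varepsilon$ up to logarithms, and measurement feedback attains it without messages or a network model.

The results concern the linear model and count rounds only. The logarithmic factors have not been optimized, and the lower bound uses constructed networks. We have not resolved joint active and reactive control on radial feeders.
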